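# When Must the First Impression Be the Last? Dominant Strategies in Repeated Matching with Moral Hazard and Adverse Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing platform matches the same agents to tasks over $T$ time slots. Nobody knows the agents' qualities, their costs are private, and their efforts are hidden. The platform wants to learn the best matching while giving each agent a strategy that is optimal whatever the others do. We determine the price of this requirement, up to logarithmic factors, for every compact convex set of costs under which full effort is efficient. If the differences between an agent's costs across tasks depend on at most one private parameter, the optimal regret is $\tilde\Theta(\sqrt T)$, as if the agents were not strategic. If they depend on two or more, it is $\tilde\Theta(T^{2/3})$, and assessing the agents once and never rematching them attains this rate. The lower bound allows arbitrary randomization, communication and payments, and it survives approximate dominance. It holds in markets where an exact ex post Nash equilibrium has regret $O(\sqrt T)$. With one cost parameter and a regularity condition, our mechanism also earns the optimal Bayesian profit up to $\tilde O(\sqrt T)$.

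## 1 Introduction

Platforms for labelling, grading and programming send work to the same people many times. They would like to use past output to decide who gets the valuable tasks, and the workers know this. Ahuja and van der Schaar (2016) proposed mechanisms for this problem that rank the agents in an initial stage and then fix the matching forever. They called them "first (or initial) impression is the last impression". In terms of long-run average utility, each agent then has a simple strategy that is a best response to *any* strategies of the others, so it needs to know nothing about them.

Fixing the matching is costly over a finite horizon. A ranking stage of $\sqrt T$ slots often confuses two agents whose qualities differ by $T^{-1/4}$, and so loses order $T^{3/4}$. Rematching would correct such errors. But every rematch tells the agents something about one another, and they can react through their hidden efforts. We ask whether the designer can keep learning without giving up the best response property. The mechanism has to deal with four issues:

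1. **Adverse selection:** Costs are private, and qualities must be learned from noisy output.
2. **Moral hazard:** An agent can shirk, either to save effort or to change what the designer learns.
3. **Dominance:** The recommended strategy must be exactly optimal at horizon $T$, for all qualities and against all history-dependent strategies of the others.
4. **Speed of learning:** The regret, which is the surplus lost relative to complete information, must be small.

The answer depends on one number: the dimension $d$ of an agent's private information about how its costs differ across tasks. When full effort is efficient, the least regret of a dominant-strategy mechanism is bounded as follows, up to constant factors (Theorem 5).

| | Lower bound | Upper bound |
|---|---|---|
| $d\le1$ | $\sqrt T$ | $\sqrt T\log^4T$ |
| $d\ge2$ | $T^{2/3}/\log T$ | $T^{2/3}$ |

The first part of the paper constructs the mechanism for one cost parameter. It adds Cauchy noise to the reported costs and limits how far its quality estimates can move. The direct effect of a report then outweighs every reaction that the report can provoke in the other agents.

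The second part shows that nothing of this kind is possible with two parameters. A designer who learns quickly must reveal information through the assignments themselves. A rival can use that information to shift its apparent quality by an amount too small to detect. We show that some such reaction defeats every payment rule.

## 2 Related Literature

**Literature on crowdsourcing and matching:** Our model extends the stochastic model of Ahuja and van der Schaar (2016). Their later version (2019) lets qualities and costs vary across tasks. We allow this too, while keeping effort continuous. Both versions evaluate the designer by long-run averages and do not identify optimal rates. Ho et al. (2016) learn contracts for agents who each work once.

**Literature on truthful learning:** Babaioff et al. (2014) and Devanur and Kakade (2009) prove $T^{2/3}$ lower bounds for deterministic pay-per-click auctions. Babaioff et al. (2015) reach $\tilde O(\sqrt T)$ welfare regret by occasionally resampling the bids, and we use their device to compute payments. Hu and Simchi-Levi (2026) obtain a monotone allocation rule with $\sqrt T$ regret for adversarial rewards, also by weighing a bid's direct effect against its indirect effect. In these papers the rewards are fixed independently of the play. Here rivals choose them in response to it. Babaioff et al. (2013) prove a multi-parameter impossibility when truthfulness must hold for every realization of the noise. We require it only in expectation.

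Two other lower bounds resemble ours. Kandasamy et al. (2023) show that matching both the welfare and the utilities of the VCG mechanism costs $T^{2/3}$, even with truthful agents. Chen et al. (2026) prove a trade-off between regret and incentive error for procurement mechanisms that freeze their payments after exploration. Our bound places no restriction on payments. The second part of Theorem 3 uses their idea of freezing payments while the allocation keeps learning.

**Literature on dominant strategies:** The efficient dynamic mechanisms of Bergemann and Välimäki (2010) and Athey and Segal (2013) make truthfulness an equilibrium, which need not be dominant. Rubinstein et al. (2021) and Dobzinski et al. (2022) separate dominance from ex post equilibrium in communication complexity. From them we take the idea of a rival who conditions on what it has seen. In our setting communication is free and private, and the obstacle is statistical.

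We also use cycle inequalities (Rochet 1987), perturbed optimization (Kalai and Vempala 2005), and noise that limits what a report reveals (McSherry and Talwar 2007). Nissim et al. (2007) use Cauchy noise for privacy.

## 3 Repeated matching mechanism design with one cost parameter

We first describe the model, which is common to both parts.

**Qualities of tasks and agents:** There are $N\ge2$ agents and $N$ tasks. The tasks have known qualities $0<G(1)<\dots<G(N)$. Agent $i$ has quality $F(i,j)\in[F_{\min},F_{\max}]$ on task $j$, where $0<F_{\min}<F_{\max}$. Nobody knows $F$. We call qualities *scalar* if $F(i,j)$ does not depend on $j$.

**Effort and output:** An agent $i$ who exerts effort $e\in[0,1]$ on task $j$ produces output $r(i,j)e+Z$, where $r(i,j)=F(i,j)G(j)$. Output is measured in units of revenue. The noise terms $Z$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. The designer and the agent see the output, and only the agent sees the effort. Let $\bar r=F_{\max}G(N)$.

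**Costs:** This effort costs the agent $C_i(j)\psi(e)$. The known function $\psi:[0,1]\to[0,1]$ is Lipschitz, with $\psi(0)=0$ and $\psi(1)=1$. The agent privately knows the vector $C_i$, which lies in a known compact convex set $\mathcal C\subset[0,\infty)^N$. After rescaling effort, Ahuja and van der Schaar (2016) have scalar qualities, $\psi(e)=e^2$, and costs that do not depend on the task.

**Mechanisms:** In each of $T$ slots the designer may exchange arbitrary messages with the agents, and then matches them one-to-one to the tasks. It may randomize, and it may make arbitrary payments with finite expectations. An agent's strategy depends on its own messages, tasks, efforts, outputs and payments. Its utility $U_i$ is its expected total payment minus its expected total cost. A mechanism includes a recommended strategy $\pi_i(C_i)$ for each agent and cost vector.

**Objective of the agents:** The *incentive gap* of a mechanism is
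$$\varepsilon=\sup\,\big[U_i(\pi_i',\pi_{-i})-U_i(\pi_i(C_i),\pi_{-i})\big].$$
The supremum is over $i$, $F$, $C_i$, all deviations $\pi_i'$ and all strategies $\pi_{-i}$ of the others. The recommended strategies are *dominant* if $\varepsilon=0$.

**Objective of the designer:** A *plan* is a matching together with an instruction to each agent to work ($e=1$) or rest ($e=0$). Its surplus is the sum of $r(i,j)-C_i(j)$ over its working pairs. Let $V$ be the largest surplus of a plan. When all agents follow the recommendations, the *regret* is
$$R=\sup_{F,C_1,\dots,C_N}\big(TV-\mathbb E[\text{total output}-\text{total cost}]\big).$$
The benchmark $V$ is the first best whenever the efficient efforts are 0 or 1. This always holds for linear $\psi$, and it holds for $\psi(e)=e^2$ if $r(i,j)\ge2C_i(j)$.

Throughout, $T$ is sufficiently large and $I(\cdot)$ is the indicator function. The letters $K$ and $\kappa$ denote positive constants that depend on the market, including $N$, but not on $T$ or the mechanism. They may change from line to line.

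### 3.1 No impression is the last impression (NILI)

In the rest of Section 3, costs have the form $C_i=a+c_i\ell$. The vectors $a,\ell\in\mathbb R^N$ are known and $c_i\in[0,1]$ is private. This includes task-independent costs.

An agent's *load* is $\ell(j)$ if it works on task $j$, and 0 if it rests. Let $\gamma\in(0,1]$ be a lower bound on the gaps between distinct loads, and let $\bar\ell=\max_j|\ell(j)|$. Set
$$B=N^2\lceil2\log_2T\rceil,\qquad \eta_k=\big(\bar r+4\sigma\sqrt{\log T}\big)2^{-k/2},\qquad \lambda_k=28N\eta_k/\gamma,$$
$$w_k=20\lambda_0\sqrt{BT}\,2^{-k},\qquad \beta_k=(6N+4N^2\bar\ell)\,w_k .$$

**A) Matching function**

1. **Reporting stage:** The agents privately and simultaneously report $\hat c_i\in[0,1]$. Each agent is independently *resampled* with probability $1/T$. Its *input* $\tilde c_i$ is uniform on $[0,1]$ if it is resampled, and equals $\hat c_i$ otherwise.
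2. **Learning stage:** Algorithm 1 runs for $T-N$ slots. Each agent is told only its own task and instruction.
3. **Closing stage:** In the last $N$ slots the agents rotate, so that each works once on every task.

**Algorithm 1.** Start with estimates $\hat r_0(i,j)=0$. In phase $k=0,1,2,\dots$:

1. Run $B$ blocks of $2^k$ slots. Each pair $(i,j)$ is the *target* of $B/N^2$ of these blocks.
2. For each block, draw fresh independent standard Cauchy variables $\xi_1,\dots,\xi_N$ and put $y_i=\tilde c_i+w_k\xi_i$. Throughout the block use the plan that maximizes
$$\sum_{(i,j)\text{ works}}\big[\hat r_k(i,j)-a(j)-y_i\ell(j)\big]+\beta_k\,I(\text{the target works}),\tag{1}$$
breaking ties by a fixed order.
3. For each pair that worked in the phase, take its mean output in the first block in which it worked. Let $\hat r_{k+1}(i,j)$ be the point within $2\eta_k$ of $\hat r_k(i,j)$ that is closest to this mean. Leave the other estimates unchanged.

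**B) Payment function**

All payments are made after slot $T$. Let $L_i$ be agent $i$'s total load in the learning stage. Its *base payment* consists of $a(j)$ for each learning slot in which it was told to work on $j$, plus

- $\hat c_iL_i$ if it was not resampled;
- $[1+(T-1)I(\tilde c_i>\hat c_i)]L_i$ if it was.

The agent also receives a bonus. Let $S_{ij}$ be the set of slots before the closing stage in which $i$ was told to work on $j$. Let $W_i^t$ be its output in slot $t$, and $W_{ij}^{\rm cl}$ its closing output on $j$. The bonus is
$$A\sum_j\Big[\sum_{t\in S_{ij}}\big(W_i^t-\bar FG(j)\big)+\big(T-|S_{ij}|\big)\big(W^{\rm cl}_{ij}-\bar FG(j)\big)\Big].\tag{2}$$
Here $\bar F$ is a fixed reference quality and $A=O(T^2)$ is given by Lemma 1. Each task has total weight $T$ in (2). The bonus therefore rewards effort without making any assignment more attractive than another.

### 3.2 Truthful bang-bang strategy

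An agent is *obedient* if it exerts effort 1 when told to work and effort 0 when told to rest. The *truthful bang-bang strategy* is to report the true cost and be obedient.

**Theorem 1:** In NILI the truthful bang-bang strategy is dominant.

All proofs are in the Appendix. The main step shows that an agent's expected load does not increase with its report, however the others react. In phase $k$ the others see the report only through noise of scale $w_k$. From then on they can move the estimates by only $O(\eta_k)$. The heavy tails of the Cauchy distribution keep the direct effect of the report large throughout that range.

### 3.3 Efficiency for the designer

The regret guarantee needs no prior. For profit we use the following Bayesian setting.

**Assumption 1:**

- The $c_i$ are independent, with distribution function $H$ and positive density on $[0,1]$. The virtual cost $\varphi(c)=c+H(c)/H'(c)$ is bounded and nondecreasing, and $\ell\ge0$.
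- The qualities have a common prior, independent of the costs, with $\mathbb EF(i,j)=\bar F$.
- For all $F,i,j,c$, the function $e\mapsto r(i,j)e-[a(j)+\varphi(c)\ell(j)]\psi(e)$ is maximized at 0 or 1.

Let $\mathrm{OPT}$ be the supremum of expected output minus payments over all mechanisms and all their Bayes–Nash equilibria that satisfy *participation*: every agent expects nonnegative utility given its cost. *Virtual NILI* runs Algorithm 1 with $\varphi(\tilde c_i)$ in place of $\tilde c_i$, and pays each agent an additional $\sum_j[a(j)+\ell(j)]$ for the closing stage.

**Theorem 2:**

- NILI has regret $R\le K\sqrt T\log^4T$.
- Under Assumption 1, the truthful bang-bang strategy is dominant in virtual NILI and satisfies participation. The expected profit is at least $\mathrm{OPT}-K\sqrt T\log^4T$.

The second statement uses the virtual costs of Myerson (1981). As in Eső and Szentes (2007), agents earn no rent on information that they lack at the outset.

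**Computational properties of NILI:** Maximizing (1) is an assignment problem. The designer solves $O(N^2\log^2T)$ of these, and the agents compute nothing.

## 4 Repeated matching mechanism design with several cost parameters

We now allow any compact convex $\mathcal C$. Its *cost dimension* $d$ is the dimension of the set
$$\{(C(2)-C(1),\dots,C(N)-C(1)):C\in\mathcal C\}.$$
For example, $d=2$ if tasks differ in length and in difficulty, and each agent privately weighs the two (provided length and difficulty are not affinely related).

### 4.1 Long initial impression is the last impression (LILI)

This mechanism keeps the ranking and operational stages of Ahuja and van der Schaar (2016) and uses the payments of Groves (1973). Fix an integer $n$ with $1\le n\le T/N-1$.

**A) Matching function:** The agents report their cost vectors. In the ranking stage they rotate, each working $n$ times on every task. Let $\hat r(i,j)$ be the mean output of the pair, projected onto $[0,\bar r]$. In the operational stage the designer uses the plan that is best for $\hat r$ and the reported costs. The closing stage follows.

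**B) Payment function:** For each operational slot, agent $i$ receives the sum of $\hat r$ over all working pairs, minus the reported costs of the other working agents. It also receives the bonus (2). Payments are made after slot $T$.

The *clipped* variant has the same payments but keeps learning. In each operational slot it chooses the plan using an index in place of $\hat r$. For a pair that has worked $m$ times, the index is its mean output plus $3\sigma\sqrt{\log T/m}$, projected onto $[\hat r(i,j)-\delta,\hat r(i,j)+\delta]$, where $\delta=3\sigma\sqrt{\log T/n}$.

**Theorem 3:** For every $\mathcal C$, with the truthful bang-bang strategy recommended:

- LILI has $\varepsilon=0$ and $R\le K(n+T/\sqrt n)$. For $n=\lceil T^{2/3}\rceil$ this is $O(T^{2/3})$.
- The clipped variant has $\varepsilon\le KT\sqrt{\log T/n}$ and $R\le K(n+\sqrt{T\log T})$.

### 4.2 Regret for the designer and the agents

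Our main result is that no mechanism does substantially better when $d\ge2$.

**Assumption 2 (full effort is efficient):** For all $C\in\mathcal C$ and all $j$, the function $e\mapsto F_{\min}G(j)e-C(j)\psi(e)$ is maximized at $e=1$.

**Theorem 4:** Suppose that Assumption 2 holds and $d\ge2$. Then every mechanism satisfies
$$(1+R)\,(1+R+\varepsilon)^2\ \ge\ \kappa\,\frac{T^2}{\log^3T},$$
even if qualities are known to be scalar. In particular, $R+\varepsilon\ge\kappa T^{2/3}/\log T$.

For instance, any mechanism with regret $\tilde O(\sqrt T)$ has incentive gap $\tilde\Omega(T^{3/4})$. By Theorem 3, the trade-off is tight up to logarithmic factors for all regrets between $\sqrt T$ and $T^{2/3}$.

The proof uses three agents who compete for three tasks. A mechanism with regret $R$ must act on agent 1's costs within $O(R)$ slots. By then it has measured the other two agents only to within about $1/\sqrt R$. Each of them can therefore look at its own early tasks and then shift its apparent quality by nearly that amount. This moves the points at which agent 1 switches from task 1 to 2, from 2 to 3, and from 3 to 1. We show that they can be moved so that the three implied price differences fail to sum to zero, by about $T/\sqrt R$.

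### 4.3 Efficiency for the designer

With scalar qualities every slot is informative about every agent, so there is no need to explore. The following standard construction confirms that the loss in Theorem 4 comes from dominance.

**Proposition 1:** Suppose that Assumption 2 holds and qualities are scalar. For every $\mathcal C$ there is a mechanism with $R\le K\sqrt T$ whose recommendations form an exact Nash equilibrium for all qualities and costs.

Let $R^*$ be the infimum of $R$ over mechanisms with $\varepsilon=0$.

**Theorem 5:** Under Assumption 2, with either scalar or task-dependent qualities:

- If $d\le1$, then $\kappa\sqrt T\le R^*\le K\sqrt T\log^4T$.
- If $d\ge2$, then $\kappa T^{2/3}/\log T\le R^*\le KT^{2/3}$.

## 5 Conclusion

With one private cost parameter, the designer can keep rematching, learn at nearly the statistical rate, and still offer exactly dominant strategies. With cost dimension two or more, a single assessment followed by a fixed matching is optimal up to a logarithmic factor.

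Two questions remain open. First, our mechanisms rely on risk neutrality and unlimited liability, since realized payments can be polynomially large in $T$ and of either sign. The lower bounds continue to hold under limited liability, but we have not matched them there. Second, our benchmark uses efforts 0 and 1. We have not determined the optimal regret against the first best when the efficient effort is interior.

## Appendix

### A. The closing stage

A *base rule* collects simultaneous reports and then chooses plans for $T-N$ slots, possibly at random. It tells each agent only its own task and instruction, and it ignores the outputs of resting agents. Its payments are made after slot $T$ and have absolute value at most $M$.

**Lemma 1:** Add the closing stage and the bonus (2) to a base rule, with $A=K(M+T)$ and $K$ large enough. Fix $F$, $C_i$, the strategies of the others, and a report of agent $i$. Then obedience is optimal among the strategies that make this report. Its expected bonus is $AT\sum_j(F(i,j)-\bar F)G(j)$, whatever the report.

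**Proof.** Take any strategy with this report. Let $s$ be the expected sum of $1-e$ over all slots in which the agent is told to work. Each such slot has weight at least 1 in (2), and this weight is fixed before the slot's noise is drawn. The weights on each task sum to $T$. So the expected bonus is at most the stated amount minus $AF_{\min}G(1)s$, with equality when $s=0$.

Let $\Pi$ be the base payment minus the cost of carrying out the instructions actually given. It is a function of the designer's record of reports, random draws, plans and retained outputs, and $|\Pi|\le M+KT$. Since $\psi$ is Lipschitz and nonnegative, the agent's utility without the bonus is at most $\mathbb E\Pi+Ks$. Under obedience it equals $\mathbb E\Pi$.

Couple the deviation with obedience, using the same randomness for the designer and the other agents. As long as the two records agree, the other agents have the same histories and act identically. When $i$ is told to work, its output distributions in the two runs have total variation distance at most $\bar r(1-e)/\sigma$, and we couple them maximally. The records then differ with probability at most $\bar rs/\sigma$.

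Apart from the bonus, the deviation therefore gains at most $2(M+KT)\bar rs/\sigma+Ks$. For the stated $A$, this is no more than the bonus it loses. ∎

Hence, in the mechanisms we construct, it suffices to compare the reports of an obedient agent under the base payments.

### B. Proof of Theorem 1

Phase $k$ starts after $B(2^k-1)$ slots. Every phase that starts therefore has $2^k\le2T/B$. In particular there are at most $B$ phases and at most $B^2$ blocks.

**Lemma 2:** Fix $F$ and arbitrary strategies of the agents other than $i$, and let $i$ be obedient. In every block of Algorithm 1, the expected load of $i$ is a nonincreasing function of its input $c\in\mathbb R$.

**Proof.** Number the blocks, and let $k(s)$ be the phase of block $s$. In this proof $y_s$ denotes agent $i$'s perturbed input in block $s$. Let $\omega$ collect all other randomness: the output noise, and the other agents' private randomization, resampling and Cauchy variables. The whole play is a function of $\omega,y_1,y_2,\dots$, and this function does not involve $c$. The $y_s$ are independent of each other and of $\omega$. Their densities are $f_{w_{k(s)}}(y_s-c)$, where
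$$f_w(x)=\frac{w}{\pi(w^2+x^2)}.$$

Fix a block $m$, and write $k'=k(m)$ and $w=w_{k'}$. The load takes finitely many values. It therefore suffices to show that, for each level $h$, the probability $P(c)$ of a load at least $h$ in block $m$ is nonincreasing. We may assume that some plans give such a load and some do not.

*The threshold.* Write (1) as $S(p)-y_m\ell_i(p)$, where $\ell_i(p)$ is the load of $i$ in plan $p$. Define
$$\theta=\max_{p:\,\ell_i(p)\ge h}\ \min_{q:\,\ell_i(q)<h}\ \frac{S(p)-S(q)}{\ell_i(p)-\ell_i(q)}.$$
The load is at least $h$ if $y_m<\theta$, and below $h$ if $y_m>\theta$. The threshold $\theta$ is a function of $\omega$ and $\hat r_{k'}$, and hence of $\omega,y_1,\dots,y_{m-1}$. Thus $P(c)=\mathbb E\,\Phi(\theta-c)$, where $\Phi$ is the distribution function of $f_w$.

Let $s<m$ and $k=k(s)$. Whatever the outputs, each entry of $\hat r_{k'}$ is within $2\sum_{l\ge k}\eta_l\le7\eta_k$ of the same entry of $\hat r_k$. Replacing $\hat r_{k'}$ by $\hat r_k$ therefore changes $\theta$ by at most $14N\eta_k/\gamma$. So $\theta$ lies in an interval $J_s$ of length $\lambda_k$ that is determined by $\omega,y_1,\dots,y_{s-1}$.

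*The derivative.* Let $\zeta_s=\partial_c\log f_{w_{k(s)}}(y_s-c)$. It satisfies $|\zeta_s|\le1/w_{k(s)}$, and it has mean zero given $\omega,y_1,\dots,y_{s-1}$. Since these scores and $f_w$ are bounded, we may differentiate under the integral:
$$P'(c)=-\mathbb E f_w(\theta-c)+\sum_{s<m}\mathbb E\big[\zeta_s\Phi(\theta-c)\big].\tag{3}$$
In the $s$-th term we may subtract $\Phi(\min J_s-c)$ from $\Phi(\theta-c)$ without changing the expectation. That term is therefore at most
$$\frac1{w_{k(s)}}\,\mathbb E\int_{J_s}f_w(x-c)\,dx .$$

If $|x-x'|\le\lambda$, then $w^2+x'^2\le2(w^2+x^2)+2\lambda^2$. Hence $f_w(x)/f_w(x')\le2+2\lambda^2/(w^2+x^2)$. Integrating over $x$ and using $\theta\in J_s$ gives
$$\int_{J_s}f_w(x-c)\,dx\le\Big(2\lambda_{k(s)}+\frac{2\pi\lambda_{k(s)}^2}{w}\Big)f_w(\theta-c).$$
Substituting in (3),
$$P'(c)\le\mathbb Ef_w(\theta-c)\Big[-1+\sum_{s<m}\frac{2\lambda_{k(s)}}{w_{k(s)}}+\sum_{s<m}\frac{2\pi\lambda_{k(s)}^2}{w_{k(s)}\,w}\Big].$$
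The first sum is at most
$$\frac{2B\lambda_0}{w_0}\sum_{k\le k'}2^{k/2}\le\frac{10\lambda_0\sqrt{BT}}{w_0}=\frac12 .$$
Each term of the second sum equals $2\pi\lambda_0^22^{k'}/w_0^2\le\pi/(100B^2)$, and there are at most $B^2$ terms. Hence $P'(c)\le0$. ∎

To prove Theorem 1, fix $F$ and the strategies of the others. Let $X(z)$ be the expectation of $L_i$ when $i$ is obedient and $\tilde c_i=z$. By Lemma 2, $X$ is nonincreasing. If an obedient agent with cost parameter $c$ reports $\hat c$, its expected base payment minus its learning-stage cost is
$$\Big(1-\frac1T\Big)\Big[(\hat c-c)X(\hat c)+\int_{\hat c}^1X(z)\,dz\Big]+\frac{1-c}{T}\int_0^1X(z)\,dz.\tag{4}$$
The square bracket at report $c$ exceeds its value at report $\hat c$ by $\int_c^{\hat c}[X(z)-X(\hat c)]\,dz\ge0$. Lemma 1, with $M=KT^2$, completes the proof. ∎

### C. Proof of Theorem 2

**Regret.** Let all agents obey, and fix inputs in a bounded interval. In this part, compute surpluses with the costs $a+\tilde c_i\ell$. Let $\Delta(p)$ be $V$ minus the surplus of plan $p$. Let $\Delta(i,j)$ be the least $\Delta(p)$ among plans in which $(i,j)$ works. Note that $w_k\ge\eta_k$ and $w_k\ge1/T$ in every phase.

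Call a block *calm* if $|\xi_i|\le2N$ for all $i$. Since $\Pr(|\xi_i|>x)\le2/(\pi x)$, blocks are independently calm with probability at least $1/2$. Let $\mathcal E$ be the event that, in every completed phase $k$:

- every pair is the target of a calm block;
- every agent's mean noise in every block is at most $\eta_{k+1}$ in absolute value.

The first condition fails with probability at most $T^{-2}$ for each pair and phase. The second fails with probability at most $2\exp(-\eta_0^2/4\sigma^2)\le2T^{-4}$ for each agent and block. So $\Pr(\mathcal E^c)\le K/T$.

We claim that on $\mathcal E$, for all phases and pairs,
$$|\hat r_k(i,j)-r(i,j)|\le\max\{\eta_k,\ \Delta(i,j)/(2N)\}.\tag{5}$$
This holds for $k=0$ because $\eta_0\ge\bar r$. Suppose it holds for $k$. In a block of phase $k$, let $\hat S(p)$ be the sum in (1), without the target term, and put $\nu=N\eta_k+\bar\ell w_k\sum_i|\xi_i|$. Every pair that works in $p$ has $\Delta(i,j)\le\Delta(p)$, so (5) gives
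$$V-\tfrac32\Delta(p)-\nu\ \le\ \hat S(p)\ \le\ V-\tfrac12\Delta(p)+\nu .\tag{6}$$

Suppose first that $\Delta(i,j)\le2N\eta_k$. In a calm block, $\beta_k>3N\eta_k+2\nu$. By (6), the pair works in any calm block that targets it. The mean output used in its update is within $\eta_{k+1}$ of $r(i,j)$, and hence within $2\eta_k$ of $\hat r_k(i,j)$. The new estimate equals this mean, so (5) holds for $k+1$.

Suppose instead that $\Delta(i,j)>2N\eta_k$. The estimate either stays where it is or moves toward a point within $\eta_{k+1}$ of $r(i,j)$. Its error remains at most $\Delta(i,j)/(2N)$. This proves (5).

Comparing the chosen plan $p$ with an optimal plan in (6) gives $\Delta(p)\le4\nu+2\beta_k$. On $\mathcal E$ we therefore have
$$\Delta(p)\le K\min\Big\{1,\ w_k\Big(1+\sum_i|\xi_i|\Big)\Big\}.$$
The right side has expectation at most $Kw_k\log T$, by the Cauchy tail bound and $w_k\ge1/T$. Each block thus contributes at most $K2^kw_k\log T=Kw_0\log T$. There are $O(\log^2T)$ blocks and $w_0=O(\sqrt T\log T)$, so the total is $O(\sqrt T\log^4T)$. The event $\mathcal E^c$, resampling and the closing stage each add $O(1)$.

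**Profit.** Since $\varphi$ is nondecreasing, the function $X$ in (4) remains nonincreasing in virtual NILI. The proof of Theorem 1 therefore applies. The expected bonus averages to zero over the prior on $F$. By (4) and $\ell\ge0$, a truthful agent expects nonnegative utility, and it expects zero when $c=1$.

Now take any mechanism and any Bayes–Nash equilibrium. Let $U_i(c)$ be agent $i$'s expected utility given $c_i=c$. Let $X_i(c)$ be the corresponding expectation of $\sum_t\ell(j_t)\psi(e_t)$, where $j_t$ and $e_t$ are its task and effort. Type $c$ can imitate type $c'$, so
$$U_i(c)\ge U_i(c')+(c'-c)X_i(c').$$
Thus $U_i$ is convex and $U_i(c)=U_i(1)+\int_c^1X_i(z)\,dz$. Taking expectations gives $\mathbb EU_i=U_i(1)+\mathbb E[(\varphi(c_i)-c_i)X_i(c_i)]$. Profit is surplus minus the agents' utilities, so it equals
$$\mathbb E\sum_{i}\sum_t\Big(r(i,j_t)e_t-[a(j_t)+\varphi(c_i)\ell(j_t)]\psi(e_t)\Big)-\sum_iU_i(1).$$

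Let $V_\varphi$ be the largest surplus of a plan under the costs $a+\varphi(c_i)\ell$. Assumption 1 and participation give $\mathrm{OPT}\le T\,\mathbb EV_\varphi$. Virtual NILI has $U_i(1)=0$. The regret bound, applied with inputs $\varphi(c_i)$, shows that its profit is at least $T\,\mathbb EV_\varphi-K\sqrt T\log^4T$. ∎

### D. Proof of Theorem 3

Plans in the ranking stage do not depend on the reports. So for an obedient agent $i$ and any strategies of the others, the joint law of $\hat r$ and the others' reports does not depend on $i$'s report.

In an operational slot, $i$'s base payment minus its cost is the surplus of the chosen plan, computed from $\hat r$, its own true costs and the others' reported costs. In LILI a truthful report maximizes this quantity over all plans. In the clipped variant it comes within $2N\delta$ of the maximum. Lemma 1 gives $\varepsilon=0$ and $\varepsilon\le2N\delta T$ respectively.

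The ranking and closing stages lose at most $Kn$. In LILI, each operational slot loses at most $2N\,\mathbb E\max_{i,j}|\hat r(i,j)-r(i,j)|\le K/\sqrt n$.

For the clipped variant, with probability at least $1-K/T$, the mean of the first $m$ outputs of every pair is within $3\sigma\sqrt{\log T/m}$ of $r(i,j)$ for every $m$. On this event the clipping interval contains $r(i,j)$, so the index lies between $r(i,j)$ and $r(i,j)+6\sigma\sqrt{\log T/m}$. A slot then loses at most the sum of $6\sigma\sqrt{\log T/m}$ over its working pairs. Each pair contributes each value of $m$ at most once, so the total is at most $K\sqrt{T\log T}$. ∎

### E. Proof of Theorem 4

All qualities in this proof are scalar. By Assumption 2, full effort is optimal on every task. Hence no slot has surplus above the benchmark.

**Step 1: a three-way tie.** Let $F_0=(F_{\min}+F_{\max})/2$, and let $C_0$ be in the relative interior of $\mathcal C$. Since $d\ge2$, there are vectors $\ell^1,\ell^2$ parallel to the affine hull of $\mathcal C$ such that $\mathbf 1,\ell^1,\ell^2$ are linearly independent. The points $x_j=(G(j),\ell^1(j),\ell^2(j))$ are distinct.

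For small $\omega=(\omega_0,\omega_1,\omega_2)$, let *type $\omega$* have quality $F_0+\omega_0$ and costs $C_0-\omega_1\ell^1-\omega_2\ell^2$. Its full-effort surplus on task $j$ is $F_0G(j)-C_0(j)+\langle\omega,x_j\rangle$.

Put $q_j=\|x_j\|^2$. For $\omega=2x_j$, task $j$ is the unique maximizer over $k$ of $\langle\omega,x_k\rangle-q_k$. Consider the polyhedron
$$\{(b,\omega_1,\omega_2):\ b\ge\omega_1\ell^1(k)+\omega_2\ell^2(k)-q_k\ \text{ for all }k\}.$$
It is nonempty and its constraints have rank 3, so it has a vertex. At that vertex the constraints of three tasks are tight and linearly independent. Let $\omega^*=(0,\omega_1,\omega_2)$ be taken from the vertex, and raise $q_k$ slightly for all other tasks. Now exactly these three tasks are the maximizers for $\omega^*$, and $j$ is still the unique maximizer for $2x_j$. Rename the three tasks 1, 2, 3 in increasing order of $G$.

Fix a small $\rho_0>0$. Give agents 1, 2, 3 type $\rho_0\omega^*$. For each remaining task $j$, give one remaining agent type $2\rho_0x_j$. Subtracting $\rho_0q_j$ from every agent's surplus on task $j$ changes all matchings equally. The optimal matchings are therefore exactly the *six* in which agents 1, 2, 3 hold tasks 1, 2, 3 and the remaining agents hold their own tasks. The remaining agents follow their recommendations throughout the proof.

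**Step 2: perturbing the tie.** The restrictions of $\mathbf 1,\ell^1,\ell^2$ to tasks 1, 2, 3 form a basis of $\mathbb R^3$. So for small $v\in\mathbb R^3$ there is $C^v\in\mathcal C$, affine in $v$, with two properties: $C^0$ is the common cost vector of agents 1, 2, 3, and $C^0(j)-C^v(j)-v_j$ is the same for $j=1,2,3$.

Agent 1 will have quality $F_0$ and costs $C^v$. The vector $v$ travels around the triangle
$$(\rho,0,0)\to(0,\rho,0)\to(0,0,\rho)\to(\rho,0,0),$$
whose edges we call 12, 23 and 31. Agents 2 and 3 will have qualities $F_0+z_{\rm lo}$ and $F_0+z_{\rm hi}$ in some order, where $0\le z_{\rm lo}\le z_{\rm hi}$.

Fix $\rho\le1$ so small that, for all small $z$, each of the six matchings beats every other matching by a constant. Let $\alpha_1=G(2)-G(1)$ and $\alpha_2=G(3)-G(2)$. Whichever of the three tasks agent 1 holds, the better of agents 2 and 3 should hold the better remaining task. So the largest surpluses with agent 1 on tasks 1, 2, 3 are
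$$u(v,z)=(v_1+\alpha_1z_{\rm lo},\ \ v_2,\ \ v_3-\alpha_2z_{\rm hi}),$$
up to a common term that is a function of $v$ plus a function of $z$. Write $V(v,z)$ for the optimal surplus.

For $v$ on edge $jk$, call a slot *regular* if its matching is one of the six and agent 1 holds $j$ or $k$. For small $z$, an irregular slot loses at least a constant $\kappa_0>0$. Set
$$n=\lceil8(1+R)/\kappa_0\rceil,\qquad\eta=\kappa_1/\sqrt{n\log T},$$
where $\kappa_1$ is a small constant. If $n>T$, then $R\ge\kappa T$ and the theorem holds. So assume $n\le T$, and let $\tau$ be uniform on $\{1,\dots,n\}$. If $z=0$ and everyone follows the recommendations, the expected number of irregular slots is at most $R/\kappa_0$. Hence
$$\Pr(\text{slot }\tau\text{ is irregular})\le1/8.\tag{7}$$

We use three values of $(z_{\rm lo},z_{\rm hi})$:
$$z^0=\Big(0,\frac\eta{\alpha_1}\Big),\qquad z^L=\Big(\frac\eta{\alpha_1},\frac\eta{\alpha_1}\Big),\qquad z^H=\Big(0,\frac\eta{\alpha_1}+\frac\eta{\alpha_2}\Big).$$
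Relative to $z^0$, the value $z^L$ raises $u_1$ by $\eta$, and $z^H$ lowers $u_3$ by $\eta$. For $X\in\{L,H\}$ let $D_X(v)=V(v,z^X)-V(v,z^0)$. On edge $jk$ only $u_j$ and $u_k$ can be maximal, which gives:

- Along edge 12, $D_L$ decreases monotonically by $\eta$ in total, and $D_H$ is constant.
- Along edge 23, $D_H$ decreases monotonically by $\eta$ in total, and $D_L$ is constant.
- Along edge 31, both increase monotonically by $\eta$ in total. Their increments are identical, because $\max(u_1+\eta,u_3)=\eta+\max(u_1,u_3-\eta)$.

**Step 3: four strategy profiles for the rivals.** An agent of true quality $F_{\max}$ can *pose* as an agent of quality $f$. It runs its recommended strategy for costs $C^0$, and whenever that strategy asks for effort $e$, it exerts $ef/F_{\max}$. Its output then has exactly the law it would have under quality $f$.

Let agents 2 and 3 have true quality $F_{\max}$. For $X\in\{L,H\}$ and $i\in\{2,3\}$, define *test $(X,i)$* as follows. Both agents pose as $F_0$ in the first $n$ slots. Agent $i$ then privately draws $\tau$ and looks at the task it held in that slot.

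- In test $(L,i)$, agent $i$ takes the role of $z_{\rm lo}$. From then on the two agents pose according to $z^L$ if that task was *not task 3*, and according to $z^0$ otherwise.
- In test $(H,i)$, agent $i$ takes the role of $z_{\rm hi}$. From then on they pose according to $z^H$ if that task was *not task 1*, and according to $z^0$ otherwise.

Only agent $i$'s behavior depends on the outcome, so these strategies use private histories alone.

Let $P_{X,i}(v)$ be the probability that $z^X$ is chosen when agent 1 plays $\pi_1(C^v)$. In all four tests, the first $n$ slots have the law used in (7). In a regular slot, the number of agents in $\{2,3\}$ who do not hold a given task $j\le3$ is 2 if agent 1 holds it, and 1 otherwise. In every slot this number is 1 or 2. With $Y_X=P_{X,2}+P_{X,3}$, it follows that
$$Y_L\le\tfrac98\ \text{ on edge 12},\qquad Y_H\le\tfrac98\ \text{ on edge 23},\qquad Y_L+Y_H\ge\tfrac{23}8\ \text{ on edge 31}.\tag{8}$$

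**Step 4: the mechanism follows the posed qualities.** Let $g(v,z;j,e)\ge0$ be $V(v,z)$ minus the largest surplus of a slot in which agent 1 has task $j$ and effort $e$. Let $(j_t,e_t)$ be agent 1's task and effort in slot $t$. We claim that in each test, when agent 1 plays $\pi_1(C^v)$ and $z$ denotes the randomly chosen value,
$$\mathbb E\sum_{t=1}^Tg(v,z;j_t,e_t)\le K(1+R).\tag{9}$$

Fix one of the two possible values $\bar z$, and let $\Gamma=\sum_tg(v,\bar z;j_t,e_t)\in[0,KT]$. Let $\mathbb P$ be the law of the play when the qualities truly follow $\bar z$ and everyone follows the recommendations. Then $\mathbb E_{\mathbb P}\Gamma\le R$. Let $\mathbb Q$ be the law when agents 2 and 3 pose as $F_0$ for $n$ slots and according to $\bar z$ afterwards. For posing agents we record the recommended efforts in place of the actual ones.

The two laws differ only in the conditional means of $2n$ Gaussian outputs. Therefore
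$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_{s=1}^{2n}\Big(m_s\zeta_s+\frac{m_s^2}2\Big),$$
where the $m_s$ are predictable with $|m_s|\le K\eta$, and each $\zeta_s$ is conditionally standard normal under $\mathbb Q$. Choose $\kappa_1$ so that $\sum m_s^2\le1/(8\log T)$. The Chernoff bound gives $\mathbb Q(\sum m_s\zeta_s>1/2)\le1/T$. Outside this event, $d\mathbb Q/d\mathbb P\le3$. Hence $\mathbb E_{\mathbb Q}\Gamma\le3R+K$.

The event that the test chooses $\bar z$ is determined by $\tau$ and the first $n$ slots. On that event the test has the same law as $\mathbb Q$. Since $\Gamma\ge0$, adding the bounds for the two values of $\bar z$ proves (9).

**Step 5: a short cycle of costs.** We have $g(v,z;j,e)=g(v,z;j,1)+\chi$, where
$$\chi=F_0G(j)(1-e)-C^v(j)(1-\psi(e)).$$
By Assumption 2, $\chi$ lies between $(F_0-F_{\min})G(j)(1-e)$ and $F_0G(j)(1-e)$. So it changes by at most a constant factor as $v$ varies.

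Parametrize each edge linearly by $s\in[0,1]$. If $j$ is not one of the edge's two tasks, then $g(v,z;j,1)\in[\kappa_0,K]$ along the whole edge. For the edge's two tasks, $g(v,z;j,1)$ equals $2\rho(s-s_z)_+$ and $2\rho(s_z-s)_+$, where $s_z$ is the point at which they tie.

Let $\operatorname{dist}(s)$ be the distance from $s$ to the nearest of $s_{z^0},s_{z^L},s_{z^H}$, and let $h=\eta/1000$. Walk along each edge from $s=0$ in steps of length $\max\{h,\operatorname{dist}(s)/2\}$, shortening the last step to end at 1. This gives a cycle $v^0,v^1,\dots,v^J=v^0$, which we use for all four tests.

Call a step *critical* if it starts where $\operatorname{dist}(s)<2h$. At most five steps start that close to a given tie point, so at most 45 steps are critical. At most three of the other steps start in each dyadic range of distances on each side of their nearest tie point. Hence $J\le K\log(1/h)\le K\log T$.

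A noncritical step crosses no tie point and increases the distance to each by a factor of at most $3/2$. A critical step has length at most $h$. So for every step $v\to v'$, all $j,e$, and each $z\in\{z^0,z^L,z^H\}$,
$$g(v',z;j,e)\le K\,g(v,z;j,e)+2\rho h\,I(\text{the step is critical}).\tag{10}$$

**Step 6: summing the incentive constraints.** Fix a test $(X,i)$. Let $U(v)$ be agent 1's utility when it has costs $C^v$ and follows its recommendation. For a step $v\to v'$, an agent with costs $C^{v'}$ can play $\pi_1(C^v)$. Therefore
$$U(v')\ge U(v)+\mathbb E\sum_t\big(C^v(j_t)-C^{v'}(j_t)\big)\psi(e_t)-\varepsilon,$$
where the expectation is under $\pi_1(C^v)$. By the definition of $g$, for every $z$,
$$\big(C^v(j)-C^{v'}(j)\big)\psi(e)=V(v',z)-V(v,z)-g(v',z;j,e)+g(v,z;j,e).$$
Apply this identity in every slot with the randomly chosen $z$. Using $g\ge0$, (9) and (10), we get
$$\begin{aligned}U(v')-U(v)\ \ge\ &T\big[V(v',z^0)-V(v,z^0)\big]+T\,P_{X,i}(v)\big[D_X(v')-D_X(v)\big]\\&-K(1+R+\varepsilon)-2\rho hT\,I(\text{the step is critical}).\end{aligned}$$
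Sum around the cycle. The terms in $U$ and in $V(\cdot,z^0)$ cancel, leaving
$$\Sigma_{X,i}:=\sum_{m<J}P_{X,i}(v^m)\big[D_X(v^{m+1})-D_X(v^m)\big]\le\frac{K(1+R+\varepsilon)\log T}{T}+0.09\,\eta.\tag{11}$$

On the other hand, (8) and the three properties of $D_L$ and $D_H$ in Step 2 give
$$\sum_{X,i}\Sigma_{X,i}\ \ge\ \Big(\frac{23}8-\frac98-\frac98\Big)\eta=\frac58\,\eta .$$
Some test therefore has $\Sigma_{X,i}\ge5\eta/32>0.15\,\eta$. For that test, (11) yields
$$\eta T\le K(1+R+\varepsilon)\log T.$$
Squaring and using $\eta^2\ge\kappa/((1+R)\log T)$ proves the theorem. ∎

### F. Proof of Proposition 1

The agents report their costs and are always told to work. The designer divides each output by the quality of the task, and adds independent Gaussian noise to bring its variance to $\sigma^2/G(1)^2$. Let $\hat F^t(i)$ be the mean of these observations before slot $t$, projected onto $[F_{\min},F_{\max}]$, with $\hat F^1$ fixed arbitrarily in that range.

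In slot $t$ the designer uses the best matching for the estimates $\hat F^t(i)G(j)$ and the reported costs. It credits the payments of Section 4.1, computed from the same estimates. The closing stage and the bonus follow.

When all agents obey, the observations of agent $i$ are independent $\mathcal N(F(i),\sigma^2/G(1)^2)$ variables whatever the matchings. So the law of $(\hat F^t)_t$ does not depend on the reports. As in Theorem 3, a truthful report maximizes an agent's payoff in every slot for every value of the estimates. With Lemma 1, this makes the recommendations a Nash equilibrium. Slot $t$ loses at most $K/\sqrt t$ in expectation, and the closing stage loses $O(1)$. ∎

### G. Proof of Theorem 5

For $d\ge2$, combine Theorems 3 and 4.

For $d\le1$, there are vectors $a,\ell$ such that every $C\in\mathcal C$ has the form $a+c\ell+b\mathbf 1$ with $c\in[0,1]$ and $b\in\mathbb R$. Run NILI on reports of $c$, allowing only plans in which everyone works. By Assumption 2 these include an optimal plan. The term $b$ shifts the surplus of all such plans equally, and it shifts an obedient agent's utility by a constant. Lemma 2 and the regret analysis apply unchanged to this smaller set of plans, and they do not use the signs of $a$ and $\ell$. This gives the upper bound.

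The lower bound is the usual two-point argument. Give all agents the same costs. Let agent 1 have quality $F_0\pm T^{-1/2}$, and let all others have quality $F_0$. The two laws $\mathbb P_+$ and $\mathbb P_-$ of the recommended play have Kullback–Leibler divergence $\mathrm{KL}\le2G(N)^2/\sigma^2$.

Let $E$ be the event that agent 1 holds task $N$ in at most $T/2$ slots. At least $\kappa\sqrt T$ is lost on $E$ under $\mathbb P_+$, and on $E^c$ under $\mathbb P_-$. The Bretagnolle–Huber inequality states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12\exp(-\mathrm{KL})$ (Lattimore and Szepesvári 2020, Theorem 14.2). Hence $R\ge\kappa\sqrt T$. ∎

## References

- Ahuja, K. and van der Schaar, M. (2016). Repeated matching mechanism design with moral hazard and adverse selection. Manuscript, February 2016.
- Ahuja, K. and van der Schaar, M. (2019). Dynamic matching and allocation of tasks. *ACM Transactions on Economics and Computation*. arXiv:1602.02439.
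- Athey, S. and Segal, I. (2013). An efficient dynamic mechanism. *Econometrica*.
- Babaioff, M., Kleinberg, R. and Slivkins, A. (2013). Multi-parameter mechanisms with implicit payment computation. *EC*.
- Babaioff, M., Kleinberg, R. and Slivkins, A. (2015). Truthful mechanisms with implicit payment computation. *Journal of the ACM*.
- Babaioff, M., Sharma, Y. and Slivkins, A. (2014). Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*.
- Bergemann, D. and Välimäki, J. (2010). The dynamic pivot mechanism. *Econometrica*.
- Chen, Y., Feng, S. and Zhao, S. (2026). Contextual procurement auctions with bandit learning. arXiv:2607.05813.
- Devanur, N. and Kakade, S. (2009). The price of truthfulness for pay-per-click auctions. *EC*.
- Dobzinski, S., Ron, S. and Vondrák, J. (2022). On the hardness of dominant strategy mechanism design. *STOC*.
- Eső, P. and Szentes, B. (2007). Optimal information disclosure in auctions and the handicap auction. *Review of Economic Studies*.
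- Groves, T. (1973). Incentives in teams. *Econometrica*.
- Ho, C.-J., Slivkins, A. and Vaughan, J. W. (2016). Adaptive contract design for crowdsourcing markets. *Journal of Artificial Intelligence Research*.
- Hu, H. and Simchi-Levi, D. (2026). Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604.
- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*.
- Kandasamy, K., Gonzalez, J., Jordan, M. and Stoica, I. (2023). VCG mechanism design with unknown agent values under stochastic bandit feedback. *Journal of Machine Learning Research*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research*.
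- Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*.
- Rubinstein, A., Saxena, R., Thomas, C., Weinberg, S. M. and Zhao, J. (2021). Exponential communication separations between notions of selfishness. *STOC*.
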